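# The optimal spike gain in robust stabilization with spiking neuronal communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri, Postoyan, Steur and Heemels proved that a plant whose output is encoded by pairs of integrate-and-fire neurons, and decoded by a linear filter, can be stabilized up to an error that vanishes with the spike amplitude. We determine how small the first-order coefficient of this error, the *spike gain*, can be made. We work near a set-point, with $C^1$ plants and with $C^1$ designs that do not depend on the amplitude. The sensor noise is bounded and is measured by its running integral. Every spike gain is at least the value of a convex program on the unstable subspace. A channel enters this program with a factor 2, 1 or 0, according to whether its set-point value is zero, nonzero but below the noise bound, or above that bound. Linear designs approach this value when the linearization has no imaginary poles and the scalar regulated output is minimum phase. When all set-point values are zero, the normalized gains of the measured outputs add up to at least twice the sum of the unstable poles, and the constant 2 is sharp.

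*Keywords:* Neuromorphic control; Fundamental limitations; Input-to-state stability; $L^1$-optimal control

## 1 Introduction

A spiking link carries information only through the times of identical pulses, and this limits the accuracy of a feedback loop. In [1], each plant output drives two integrate-and-fire neurons, and a synaptic filter passes the spikes on to the controller. The loop is shown to be input-to-state stable up to an offset $\gamma(|\alpha|)$, where $\alpha$ collects the spike amplitudes. Smaller spikes mean more spikes. It therefore matters how much of the offset can be removed by a better decoder and controller.

We answer this question to first order in $\alpha$, for $C^1$ loops near a set-point and for bounded noise measured by its integral.

- Theorem 1 is a lower bound for all designs with this architecture. Noise with vanishing integral charges both neurons of a pair at the same rate. It can thereby hide a growing unstable mode from the decoder.
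- Theorem 2 relates this bound, with a sharp constant, to the sum of the unstable poles.
- Theorem 3 shows that the bound is the exact optimum when the linearization has no imaginary poles and the regulated output is minimum phase.

The answer depends on the set-point. If every set-point value exceeds the noise bound in modulus, the first-order error disappears. We also treat the noise-free offset of [1], up to absolute constants, for a class of single-output linear plants (Corollary 2).

The stability results [1–4] give upper bounds on the error, and [5] removes the offset by letting the spike amplitude vary. We know of no earlier lower bound over all decoders and controllers for this link. We borrow the integral norm and the total-variation estimate from [2], and the change of variables in Section 3 from [3,4]. Section 5 adapts the duality method of $L^1$-optimal control [6] and the Youla parametrization [7]. The sum of the unstable poles is familiar from data-rate theorems [8], including those with timing information [9]. Those results concern transmission rates, whereas our link has no rate limit. For one output, our convex program is a Markov-type extremal problem for exponential sums [10]. Such problems also occur for switched systems [12].

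Sections 2 and 3 contain the notation and the problem. The lower bounds are in Section 4, the matching designs in Section 5, and examples in Section 6. Longer proofs are in the appendix.

## 2 Preliminaries

For functions on $[0,\infty)$, we write $\|w\|_\star:=\sup_t|\int_0^tw|$, $\|g\|_1:=\int_0^\infty|g|$ and $\operatorname{osc}g:=\sup g-\inf g$. The Laplace transform of $g$ is $\hat g$, and $\{s\}$ is the fractional part of $s\in\mathbb R$. A rational matrix is *stable* if it has no pole with $\Re s\ge0$.

The next two facts are used only in Corollary 2. Let $0<\lambda_1<\dots<\lambda_n$.

**(F1)** [10] Every $g\in\operatorname{span}\{1,e^{-\lambda_1t},\dots,e^{-\lambda_nt}\}$ satisfies $|\dot g(0)|\le11(\sum_j\lambda_j)\sup|g|$.

**(F2)** [11] Some nonzero $g\in\operatorname{span}\{e^{-\lambda_1t},\dots,e^{-\lambda_nt}\}$ satisfies $\sup|g|\ge c_0(\sum_j\lambda_j)\|g\|_1$, where $c_0>0$ is an absolute constant.

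## 3 Problem description

### 3.1 Closed-loop system

Consider the plant
$$\dot x_p=f_p(x_p,u),\qquad y=h_p(x_p)+w\in\mathbb R^{n_y},\qquad z=Hx_p\in\mathbb R,$$
where $x_p\in\mathbb R^{n_p}$, $w$ is the noise and $z$ is the regulated output. The maps $f_p,h_p$ are $C^1$, and $f_p(0,0)=0$. We put $y^\star:=h_p(0)$ and denote the linearization at the origin by $(A,B,C)$. Throughout, $(A,B)$ is stabilizable and $(A,C)$ is detectable.

The encoder is that of [1]. Channel $i$ has two potentials in $[0,\alpha_i)$, with
$$\dot\xi_{i,1}=\max\{0,y_i\},\qquad\dot\xi_{i,2}=\max\{0,-y_i\}.$$
A potential that reaches $\alpha_i$ is reset to zero. The neuron then adds a Dirac pulse to $y_{s,i}$, of weight $\alpha_i$ for neuron $(i,1)$ and $-\alpha_i$ for neuron $(i,2)$. We take $\alpha_i=\theta_i\Delta$, with fixed $\theta_i>0$ and small $\Delta>0$.

A *design* is a decoder and a controller
$$\dot x_f=A_fx_f+B_fy_s,\qquad\dot x_c=f_c(x_c,C_fx_f),\qquad u=h_c(x_c,C_fx_f),$$
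with $A_f$ Hurwitz and $f_c,h_c$ of class $C^1$. As in [1], it does not depend on $\Delta$. We require that the *nominal loop*, in which $h_p(x_p)$ replaces $y_s$, have an equilibrium with $x_p=0$ and $u=0$. Let $\chi$ be the deviation of $(x_p,x_f,x_c)$ from this equilibrium. We write the nominal loop as $\dot\chi=F(\chi)$ and set $\mathcal A:=F'(0)$, $\mathcal H:=(H\ 0\ 0)$ and $G:=(0\ B_f^\top\ 0)^\top$.

Let $\eta_i:=\xi_{i,1}-\xi_{i,2}$, and let $N_i(t)$ be the number of positive minus the number of negative spikes in channel $i$ up to time $t$. Then
$$\eta_i=S_i-\alpha_iN_i,\qquad S_i(t):=\eta_i(0)+\int_0^ty_i,\qquad|\eta_i|<\alpha_i.\tag{1}$$
Put $W(t):=\int_0^tw$ and $q:=W-\eta+\eta(0)$, so that $y_s=h_p(x_p)+\dot q$. The variable $\psi:=\chi-Gq$ is continuous, has the same plant component as $\chi$, and satisfies
$$\dot\psi=F(\psi+Gq),\qquad\psi(0)=\chi(0),\qquad|q|\le\|w\|_\star+2|\alpha|.\tag{2}$$

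### 3.2 Objective

We consider measurable noise with $|w_i|\le\bar w_i$, where the bounds $\bar w_i\neq|y_i^\star|$ are fixed.

**Definition 1.** A number $\kappa\ge0$ is a *spike gain* of a design if there are $c,b,r>0$ with the following property. Whenever $\Delta$, $|\chi(0)|$ and $\|w\|_\star$ are at most $r$, and for any initial potentials, the solution is complete and
$$|z(t)|\le ce^{-bt}(|\chi(0)|+\Delta)+c\|w\|_\star+\kappa\Delta\qquad\forall t\ge0.\tag{3}$$

**Objective 1.** Find the infimum $\kappa^\star$ of the spike gains of all designs.

**Remark 1.** The estimate in [1] measures the noise by its amplitude, whereas (3) measures it by its integral. A sinusoid of frequency $\omega$ thus costs only $O(1/\omega)$. When $\mathcal A$ is Hurwitz, continuous transmission of $y$ gives (3) with $\kappa=0$, by (2) with $q=W$. Hence $\kappa\Delta$ is the price of using spikes. Section 5.3 returns to the estimate of [1].

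## 4 Lower bounds

### 4.1 Unstable states that can be hidden

Let $E$ be the spectral subspace of $A$ for the eigenvalues with positive real part, and let $\lambda_\Sigma$ be the sum of these eigenvalues, with multiplicity. Let $C_i$ be row $i$ of $C$. For $\zeta\in E$ and $a\in\mathbb R_{\ge0}^{n_y}$, define
$$Y_i^\zeta(t):=\int_t^\infty C_ie^{-As}\zeta\,ds,\qquad\mu_H(a):=\max\{H\zeta:\ \zeta\in E,\ \operatorname{osc}Y_i^\zeta\le a_i\ \ \forall i\}.\tag{4}$$
By detectability, $\zeta\mapsto\max_i\operatorname{osc}Y_i^\zeta$ is a norm on $E$. The feasible set in (4) is therefore compact and convex. Set
$$a_i^\star:=\sigma_i\theta_i,\qquad\sigma_i:=\begin{cases}2&\text{if }y_i^\star=0,\\1&\text{if }0<|y_i^\star|<\bar w_i,\\0&\text{if }|y_i^\star|>\bar w_i.\end{cases}$$

**Theorem 1.** *Every spike gain $\kappa$ of every design satisfies $\kappa\ge\mu_H(a^\star)$.*

The proof is in Appendix A. The three values of $\sigma_i$ arise as follows.

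- If $y_i^\star=0$, a burst of noise cancels each spike with an opposite one. This works as long as $S_i$ stays in $(-\alpha_i,\alpha_i)$, an interval of length $2\alpha_i$.
- If $0<|y_i^\star|<\bar w_i$, one neuron fires steadily and its potential averages to $\alpha_i/2$. The noise can place the other potential anywhere in an interval of length $\alpha_i$.
- If $|y_i^\star|>\bar w_i$, the noise never reaches the idle neuron.

### 4.2 Relation to the unstable poles

**Theorem 2.** *For every $a\in\mathbb R_{>0}^{n_y}$,*
$$\sum_{i=1}^{n_y}\frac{\mu_{C_i}(a)}{a_i}\ge\lambda_\Sigma.$$

The proof, a volume argument, is in Appendix B. Complex and repeated poles are allowed. Theorems 1 and 2 give the next result.

**Corollary 1.** *Suppose $|y_i^\star|<\bar w_i$ for all $i$. If $\kappa_i$ is a spike gain of a design for the output $z=C_ix_p$, then*
$$\sum_i\frac{\kappa_i}{\sigma_i\theta_i}\ge\lambda_\Sigma.$$
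*In particular, $\sum_i\kappa_i/\theta_i\ge2\lambda_\Sigma$ when $y^\star=0$.*

Section 6 shows that these constants are sharp. When $y^\star=0$, the ratio $\kappa_i/\theta_i$ is the firing rate produced in channel $i$ by an error of size $\kappa_i\Delta$. Corollary 1 thus resembles a data-rate theorem for peak firing rates.

## 5 Designs that approach the bound

### 5.1 Spike gain of a given design

Define the row vector $k(t):=-\mathcal He^{\mathcal At}G$, and note that $k(0)=0$.

**Proposition 1.** *If $\mathcal A$ is Hurwitz, then every $\kappa>\frac12\sum_ia_i^\star\|\dot k_i\|_1$ is a spike gain.*

The proof is in Appendix C. If $|y_i^\star|>\bar w_i$ for all $i$, every design with $\mathcal A$ Hurwitz therefore has arbitrarily small spike gains. Its ultimate error is then $o(\Delta)$ whenever $\|w\|_\star=o(\Delta)$.

### 5.2 Optimal designs

**Assumption 1.** The matrix $A$ has no imaginary eigenvalue, and $\begin{pmatrix}A-sI&B\\H&0\end{pmatrix}$ has rank $n_p+1$ whenever $\Re s\ge0$.

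We first choose the kernel $k$, and then realize it. For an integer $\nu\ge1$, let $\mathcal K_\nu$ be the space of row vectors $t^\nu P(t)e^{-t}$ with $P$ polynomial.

**Lemma 1.** *For any $\nu\ge1$, $a\in\mathbb R_{\ge0}^{n_y}$ and $\varepsilon>0$, there is $k\in\mathcal K_\nu$ such that $\frac12\sum_ia_i\|\dot k_i\|_1<\mu_H(a)+\varepsilon$ and*
$$\int_0^\infty k(t)Ce^{-At}\zeta\,dt=H\zeta\qquad\forall\zeta\in E.\tag{5}$$

*Proof.* By compactness, $\mu_H(a+\delta(1,\dots,1))\to\mu_H(a)$ as $\delta\downarrow0$. We may thus assume that all $a_i>0$.

The functions $\frac d{dt}(t^je^{-t})$, $j\ge\nu$, span a dense subspace of the $L^1$ functions with zero integral. Indeed, let $\phi\in L^\infty$ annihilate them. Then all derivatives of $s\hat\phi(s)$ of order at least $\nu$ vanish at $s=1$. So $s\hat\phi(s)$ is a polynomial. It is bounded for $s>0$, hence constant, and so $\phi$ is constant.

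Integration by parts turns the left side of (5) into $\sum_i\int_0^\infty\dot k_iY_i^\zeta$. As $k$ ranges over $\{k\in\mathcal K_\nu:\frac12\sum_ia_i\|\dot k_i\|_1\le1\}$, these functionals of $\zeta$ form a convex set in $E^*$. By density, its support function is the norm $\max_i\operatorname{osc}Y_i^\zeta/a_i$. Since $E$ is finite-dimensional, the set contains the open unit ball of the dual norm. The dual norm of $H|_E$ is $\mu_H(a)$, and the claim follows by scaling. ∎

**Lemma 2.** *Under Assumption 1, there is $\nu\ge1$ such that every $k\in\mathcal K_\nu$ satisfying (5) equals $-\mathcal He^{\mathcal At}G$ for some design with $\mathcal A$ Hurwitz. The decoder is $\dot x_f=-x_f+y_s$, and the controller is linear in $x_f-y^\star$.*

*Proof.* Choose $K,L$ such that $A+BK$ and $A-LC$ are Hurwitz. Put
$$T_1:=H(sI-A-BK)^{-1}B,\quad R:=K(sI-A+LC)^{-1}L,\quad T_2:=I-C(sI-A+LC)^{-1}L.$$
For a stable, strictly proper $Q$, consider the compensator
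$$\dot{\hat x}=A\hat x+Bu+L(v-C\hat x),\qquad u=K\hat x+Q(v-C\hat x),\qquad v:=y_s-y^\star.$$
It stabilizes the linearized plant. With $v=Cx_p+\dot q$, the transfer function from $\dot q$ to $z$ is $T_1(R+QT_2)$.

By Assumption 1, the row $T_1$ does not vanish in $\Re s\ge0$. Let $\nu$ be its relative degree. The Bézout identity for proper stable rational functions [7], applied to $(s+1)^\nu T_1$, gives a stable column $T_1^\dagger=O(s^\nu)$ with $T_1T_1^\dagger=1$. Take
$$Q:=-T_1^\dagger(\hat k+T_1R)T_2^{-1},\qquad\text{where }T_2^{-1}=I+C(sI-A)^{-1}L.$$
Then $T_1(R+QT_2)=-\hat k$. Both $\hat k$ and $T_1R$ are $O(s^{-\nu-1})$, so $Q$ is strictly proper.

To prove that $Q$ is stable, it suffices to show that $(\hat k+T_1R)C(sI-A)^{-1}$ is stable. Two applications of the resolvent identity give
$$T_1RC(sI-A)^{-1}=-H(sI-A)^{-1}+\text{a stable term}.$$
It remains to consider $(\hat kC-H)(sI-A)^{-1}$. This is stable on the stable subspace of $A$. For $\zeta\in E$, (5) gives
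$$(\hat kC-H)(sI-A)^{-1}\zeta=\int_0^\infty k(t)C(e^{-st}I-e^{-At})(sI-A)^{-1}\zeta\,dt,$$
whose singularities in $\Re s\ge0$ are removable. Thus $Q$ is stable.

Finally, write the compensator as $\dot x_K=A_Kx_K+B_Kv$, $u=C_Kx_K$. With $\tilde x_f:=x_f-y^\star$ and $x_c:=x_K-B_K\tilde x_f$, it becomes
$$\dot x_c=A_Kx_c+(A_K+I)B_K\tilde x_f,\qquad u=C_K(x_c+B_K\tilde x_f).$$
This is a design, and the decoder only adds eigenvalues at $-1$ to the loop. ∎

We can now meet Objective 1.

**Theorem 3.** *Under Assumption 1,*
$$\kappa^\star=\mu_H(a^\star).$$
*This infimum is approached by first-order synaptic decoders with linear controllers.*

*Proof.* Theorem 1 gives $\kappa^\star\ge\mu_H(a^\star)$. Lemma 1 with $a=a^\star$, Lemma 2 and Proposition 1 give the converse. ∎

In this setting, neither nonlinear $C^1$ controllers nor more elaborate synaptic filters can lower the optimal gain.

### 5.3 The noise-free offset

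Fix $\Delta$. Call $\rho$ an *offset* if there is $\beta\in\mathcal{KL}$ such that $|z(t)|\le\max\{\beta(|\chi(0)|,t),\rho\}$ along all solutions with $w=0$. Objective 1 of [1] provides the offset $|H|\gamma(|\alpha|)$.

**Corollary 2.** *Let the plant be linear with $n_y=1$, $y^\star=0$ and $H=C$, and let its unstable poles be real and distinct.*

*(i) Every offset of every design satisfies $\rho\ge c_0\lambda_\Sigma\alpha_1$.*

*(ii) Under Assumption 1, for each $\varepsilon>0$, there is a linear design that has the offset $(11\lambda_\Sigma+\varepsilon)\alpha_1$ for every $\alpha_1>0$.*

*Proof.* (i) Take $g$ from (F2) and translate it so that $|g(0)|=\sup|g|$. This does not increase $\|g\|_1$. Scale it so that $\|g\|_1$ is slightly below $\alpha_1$. By detectability, $g(t)=Ce^{-At}\zeta$ for some $\zeta\in E$.

Start from $x_p(0)=e^{-AT}\zeta$, with zero potentials and with the decoder and controller at rest. No spike occurs on $[0,T]$, so $z(T)=g(0)$. Letting $T\to\infty$ gives $\rho\ge|g(0)|\ge c_0\lambda_\Sigma\|g\|_1$.

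(ii) Subtracting the midpoint of the range of $Y_1^\zeta$ and applying (F1) gives $2\mu_C(1)\le11\lambda_\Sigma$. By Lemmas 1 and 2, some design has $\|\dot k\|_1<11\lambda_\Sigma+\varepsilon$. For a linear loop without noise, formula (9) of Appendix C gives
$$|z(t)-\mathcal He^{\mathcal At}\chi(0)|\le\alpha_1\Big(|k(t)|+\int_0^t|\dot k|\Big)\le\alpha_1\|\dot k\|_1.$$
The strict inequality for $\|\dot k\|_1$ allows us to pass from a sum to a maximum. ∎

## 6 Illustrative examples

**Decoupled plants.** Let $\dot x_i=\lambda_ix_i+u_i$ and $y_i=y_i^\star+x_i+w_i$, with $\lambda_i>0$. Then $\operatorname{osc}Y_i^\zeta=|\zeta_i|/\lambda_i$. Applying Theorem 3 to each channel, we can make all the gains $\kappa_i$ approach $\sigma_i\theta_i\lambda_i$ at once. The constants in Corollary 1 are therefore sharp for every $n_y$.

**Inverted pendulum.** Let $\ddot z=\lambda^2\sin z+u$ and $y=y^\star+(z,\dot z)+w$. Assumption 1 holds and $E$ is spanned by $(1,\lambda)$, so
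$$\kappa^\star=\min\{\lambda\sigma_1\theta_1,\ \sigma_2\theta_2\}.$$
Compared with unbiased sensors, a small constant bias on both sensors halves the optimal gain. A bias that exceeds the noise bound on either sensor reduces it to zero. The cost is steady firing, at a rate close to $|y_i^\star|/\alpha_i$.

**Several poles on one channel.** Let $n_y=1$ and $H=C$. Suppose that Assumption 1 holds and that the unstable poles are $\lambda,2\lambda,\dots,n\lambda$. The functions $Y_1^\zeta$ are the polynomials of degree at most $n$ in $e^{-\lambda t}$ without constant term. Markov's inequality, which is attained by the Chebyshev polynomial, gives $\kappa^\star=\sigma_1\theta_1n^2\lambda$.

## 7 Conclusions

For bounded noise measured by its integral, we found the optimal first-order error of the architecture of [1] under Assumption 1, and a lower bound without that assumption. The optimum depends on the unstable modes and on whether the noise can reverse the sign of each measurement.

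We have not determined the optimum for non-minimum-phase outputs or for plants with imaginary poles, such as the undamped manipulator of [1]. The exact noise-free constant at a zero set-point also remains open.

## Appendix A. Proof of Theorem 1

Fix a design with spike gain $\kappa$, and a horizon $T>0$. By scaling, it suffices to prove $H\zeta\le\kappa$ for $\zeta\in E$ such that $\operatorname{osc}Y_i^\zeta<a_i^\star$ when $\sigma_i>0$, and $Y_i^\zeta\equiv0$ when $\sigma_i=0$. The constants in $O(\cdot)$ do not depend on $\Delta$.

**Step 1: initial conditions.** Let $m_i$ be the midpoint of the range of $Y_i^\zeta$. On $[0,T]$, define
$$x^\circ(t):=e^{A(t-T)}\zeta,\qquad p_i(t):=Y_i^\zeta(T-t)-m_i.$$
Then $\dot p=Cx^\circ$. There is $\delta>0$ with $|p_i|\le a_i^\star/2-\delta$ when $\sigma_i>0$, and $p_i\equiv0$ when $\sigma_i=0$. Take
$$\chi(0)=\Delta(x^\circ(0),0,0),\qquad\xi_{i,1}(0)=\tfrac12(\alpha_i+\Delta p_i(0)),\qquad\xi_{i,2}(0)=\tfrac12(\alpha_i-\Delta p_i(0)).$$
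Thus $\eta(0)=\Delta p(0)$.

**Step 2: the noise.** Let $s_i$ be the square wave with values $\pm\bar w_i$ and period $2\Delta^2$. Each channel has a gate. While the gate is closed, $w_i=0$. While it is open, $w_i(t)=s_i(\ell_i(t))$, where $\ell_i(t)$ is the total time it has been open. Whatever the gates do, $\|w\|_\star=O(\Delta^2)$.

All gates are closed after time $T$. Before $T$, they operate as follows. By the symmetry between the two neurons, we may assume $y_i^\star\ge0$.

- If $\sigma_i=2$, the gate is open exactly when $N_i\ne0$.
- If $\sigma_i=1$, the gate opens at each time $t_j=j\sqrt\Delta$. It closes as soon as $\xi_{i,2}=\alpha_i/2-\Delta p_i(t_j)$, a value in $(0,\alpha_i)$.
- If $\sigma_i=0$, the gate stays closed.

By (2) and Gronwall's inequality, $\chi=O(\Delta)$ on $[0,T]$ for small $\Delta$. Hence
$$y_i=y_i^\star+w_i+O(\Delta).\tag{6}$$
For each $\Delta$, there are only finitely many spikes and switches on $[0,T]$. The rules thus define an admissible noise signal, which we now regard as exogenous.

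If $\sigma_i>0$, then $\bar w_i>|y_i^\star|$. By (6), an open gate then supplies each neuron with a charge $\alpha_i$ within time $O(\Delta)$.

**Step 3: channels with $\sigma_i\le1$.** When $\sigma_i=1$, each open period lasts $O(\Delta)$, because $\xi_{i,2}$ passes through all of $[0,\alpha_i)$ in that time. The total open time is $O(\sqrt\Delta)$. While the gate is closed, $y_i>0$ and $\xi_{i,2}$ is constant. Therefore $\xi_{i,2}/\Delta\to\theta_i/2-p_i$ in $L^1(0,T)$. This also holds when $\sigma_i=0$, since then $\xi_{i,2}\equiv\alpha_i/2$.

While the gate is closed, $\xi_{i,1}$ is a sawtooth with slope $y_i^\star+O(\Delta)$. Each complete tooth lasts $O(\Delta)$ and has mean $\alpha_i(\frac12+O(\Delta))$. The remaining times have total length $O(\sqrt\Delta)$. So $\xi_{i,1}/\Delta\to\theta_i/2$ in the weak-$*$ topology of $L^\infty(0,T)$. In the same topology, $\eta_i/\Delta\to p_i$, and hence
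$$q_i/\Delta\to p_i(0)-p_i.\tag{7}$$

**Step 4: channels with $\sigma_i=2$.** Let $\tau_\Delta\le T$ be maximal such that $|S_i|\le\alpha_i-\delta\Delta/2$ on $[0,\tau_\Delta]$ for all these channels. On this interval, (1) gives $|N_i|\le1$. If $N_i=\pm1$, the next spike must therefore bring $N_i$ back to zero. It occurs within time $O(\Delta)$.

At that instant, one potential is zero and the other is $|S_i|$. The next spike requires a charge of at least $\delta\Delta/2$. The gate is now closed, so $y_i=O(\Delta)$, and collecting this charge takes a time bounded below independently of $\Delta$. There are thus $O(1)$ open periods, and $\int_0^{\tau_\Delta}|N_i|=O(\Delta)$. We also have, by (1),
$$q_i(t)=\alpha_iN_i(t)-\int_0^th_{p,i}(x_p).\tag{8}$$

**Step 5: the limit.** By (2), the functions $\psi/\Delta$ are uniformly bounded and uniformly Lipschitz on $[0,T]$, and the functions $q/\Delta$ are uniformly bounded. Along a subsequence $\Delta\to0$, we have $\psi/\Delta\to\bar\psi$ uniformly, $q/\Delta\to\bar q$ weak-$*$, and $\tau_\Delta\to\tau$.

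Since $F(\chi)=\mathcal A\chi+o(\Delta)$,
$$\dot{\bar\psi}=\mathcal A(\bar\psi+G\bar q),\qquad\bar\psi(0)=(x^\circ(0),0,0).$$
Let $\bar x_p$ be the plant component of $\bar\psi$. On $[0,\tau]$, (7) and (8) give $\bar q_i=p_i(0)-p_i$ if $\sigma_i\le1$, and $\bar q_i(t)=-\int_0^tC_i\bar x_p$ if $\sigma_i=2$.

These linear equations have a unique solution. Since $\mathcal A(x,0,0)=(Ax,B_fCx,0)$, it is
$$\bar q=p(0)-p,\qquad\bar\psi=(x^\circ,0,0)-G\bar q.$$
Thus $\bar x_p=x^\circ$ on $[0,\tau]$. For the channels with $\sigma_i=2$, it follows that $S_i(\tau_\Delta)/\Delta\to p_i(\tau)$. If $\tau<T$, the definition of $\tau_\Delta$ would give $|p_i(\tau)|=\theta_i-\delta/2$ for one such channel. This contradicts Step 1.

Therefore $\tau=T$ and $z(T)/\Delta\to H\zeta$. Dividing (3) by $\Delta$ and passing to the limit gives
$$H\zeta\le ce^{-bT}(|e^{-AT}\zeta|+1)+\kappa.$$
Letting $T\to\infty$ completes the proof. ∎

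## Appendix B. Proof of Theorem 2

We need the following estimate.

**Lemma 3.** *Let $\mathcal C\subset\mathbb R^d$ be a convex body. Let $x_0,x,x'\in\mathcal C$, $m\ge0$ and $v=m(x-x')$. Then*
$$\operatorname{vol}\operatorname{conv}(\mathcal C\cup\{x_0+v\})\le(1+m)\operatorname{vol}\mathcal C.$$

*Proof.* By approximation, we may assume that $\mathcal C$ is a polytope. Let its facets have areas $\omega_j$ and lie in the hyperplanes $\langle n_j,\cdot\rangle=b_j$, with outer unit normals $n_j$. The added volume is
$$\frac1d\sum_j\omega_j\max\{0,\langle n_j,x_0+v\rangle-b_j\}\le\frac md\sum_j\omega_j\big(b_j-\langle n_j,x'\rangle\big)=m\operatorname{vol}\mathcal C.\qquad∎$$

To prove the theorem, rescale the rows of $C$ so that all $a_i=1$, and assume $E\ne\{0\}$. Let $\gamma_i(t)\in E^*$ be the functional $\zeta\mapsto Y_i^\zeta(t)$, defined for all real $t$. Let $e_1,\dots,e_{n_y}$ be the vertices of a simplex in $\mathbb R^{n_y-1}$. Set
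$$\mathcal C:=\overline{\operatorname{conv}}\{(\gamma_i(t),e_i):\ t\ge0,\ 1\le i\le n_y\}\subset E^*\times\mathbb R^{n_y-1}.$$

Any linear functional on this space is given by a pair $(\zeta,\ell)$, with $\zeta\in E$. Its oscillation over $\mathcal C$ is at least $\max_j\operatorname{osc}Y_j^\zeta$. If it is constant on $\mathcal C$, then $\zeta=0$, and consequently $\ell=0$. So $\mathcal C$ is a convex body.

Put $v_i:=(C_i|_E,0)$ and $\mu_i:=\mu_{C_i}(a)$. A functional whose oscillation over $\mathcal C$ is at most one takes a value at most $\mu_i$ at $v_i$. By separation, $v_i\in\mu_i(\mathcal C-\mathcal C)$.

For $s>0$, the linear map $(\gamma,e)\mapsto(\gamma\circ e^{As}|_E,e)$ has determinant $e^{\lambda_\Sigma s}$. It sends $\mathcal C$ to the closed convex hull of the same curves, taken for $t\ge-s$. Since $\dot\gamma_i(0)=-C_i|_E$, this image lies within distance $O(s^2)$ of the convex hull of $\mathcal C$ and the points $(\gamma_i(0),e_i)+sv_i$. Adding these points one at a time and using Lemma 3, we obtain
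$$e^{\lambda_\Sigma s}\operatorname{vol}\mathcal C\le\prod_i(1+s\mu_i)\operatorname{vol}\mathcal C+O(s^2).$$
Letting $s\downarrow0$ gives $\lambda_\Sigma\le\sum_i\mu_i$. ∎

## Appendix C. Proof of Proposition 1

**Step 1: reduction to the linear response.** Since $\mathcal A$ is Hurwitz, a quadratic Lyapunov function for (2) gives, for small $r$,
$$|\chi(t)|\le c_1\big(e^{-bt}|\chi(0)|+\|w\|_\star+\Delta\big).$$
We take $b$ smaller than the decay rate of $e^{\mathcal At}$. The output $y$ is then bounded, so spikes do not accumulate and solutions are complete.

As $\mathcal HG=0$, variation of constants in (2) yields
$$\begin{aligned}z(t)={}&\mathcal He^{\mathcal At}\chi(0)-k(t)\eta(0)+\int_0^t\dot k(t-s)(\eta-W)(s)\,ds\\&+\int_0^t\mathcal He^{\mathcal A(t-s)}\big(F(\chi)-\mathcal A\chi\big)(s)\,ds.\end{aligned}\tag{9}$$
Fix $\varepsilon>0$. For small $r$, the last integral is at most $\varepsilon(e^{-bt}|\chi(0)|+\|w\|_\star+\Delta)$ in modulus. The first two terms and the term in $W$ are covered by the first two terms of (3). It remains to bound
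$$I_i(t):=\int_0^t\dot k_i(t-s)\eta_i(s)\,ds.$$
We always have $|I_i|\le\alpha_i\|\dot k_i\|_1$, which settles the channels with $\sigma_i=2$.

Let $\delta>0$ be chosen below. If $\|w\|_\star>\delta\Delta$, the same bound is absorbed into $c\|w\|_\star$. We may thus assume $\|w\|_\star\le\delta\Delta$. By reducing $r$, we may also assume $\Delta\le\delta$ and $|h_p(x_p)-y^\star|\le\delta$ at all times.

**Step 2: averaging.** Suppose $y_i^\star\ne0$. Let $\varphi(t):=\varphi(0)+\alpha_i^{-1}\int_0^ty_i$, with $\varphi(0)$ arbitrary, and let $\varphi_0$ be the same function with the noise removed. Then
$$\varphi-\varphi_0=O(\delta),\qquad\dot\varphi_0=\big(y_i^\star+O(\delta)\big)/\alpha_i.$$
The function $\varphi_0$ moves from one integer to the next in time $O(\Delta)$. Over such an interval, $\{\varphi_0\}$ has mean $\frac12+O(\delta)$. Moreover, $\{\varphi\}=\{\varphi_0\}+O(\delta)$ except on a fraction $O(\delta)$ of the interval. Hence, for every interval $J$,
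$$\int_J\big(\{\varphi\}-\tfrac12\big)=O(\delta)(1+|J|).$$
Approximating $\dot k_i$ in $L^1$ by a step function, we can choose $\delta$ so that, for all $t$,
$$\Big|\int_0^t\dot k_i(t-s)\big(\{\varphi(s)\}-\tfrac12\big)ds\Big|\le\varepsilon.\tag{10}$$

**Step 3: the remaining channels.** If $\sigma_i=1$, take $\varphi=S_i/\alpha_i$. By (1), $\eta_i/\alpha_i$ equals $\{\varphi\}$ or $\{\varphi\}-1$. It thus differs from $\{\varphi\}-\frac12$ by exactly $\frac12$, and (10) gives
$$|I_i|\le\alpha_i\big(\tfrac12\|\dot k_i\|_1+\varepsilon\big).$$

If $\sigma_i=0$, assume by symmetry that $y_i^\star>0$. For small $\delta$, $y_i>0$ at all times. So $\xi_{i,2}$ is constant, and $\xi_{i,1}=\alpha_i\{\varphi\}$ with $\varphi(0)=\xi_{i,1}(0)/\alpha_i$. Then $\eta_i-\alpha_i(\{\varphi\}-\frac12)$ is a constant of modulus at most $\alpha_i/2$. By (10),
$$|I_i|\le\alpha_i\big(\varepsilon+\tfrac12|k_i(t)|\big),$$
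and $k_i(t)$ decays exponentially.

Summing over $i$ proves (3) with $\kappa=\frac12\sum_ia_i^\star\|\dot k_i\|_1+O(\varepsilon)$. ∎

## References

[1] E. Petri, R. Postoyan, E. Steur, W.P.M.H. Heemels. Robust stabilization with spiking neuronal communication. arXiv:2609.05054, 2026.

[2] E. Petri, K.J.A. Scheres, E. Steur, W.P.M.H. Heemels. Emulation-based neuromorphic control for the stabilization of LTI systems. arXiv:2511.11875, 2025.

[3] L. Eilers et al. On the stability of event-based control with neuronal dynamics. *European Control Conference*, 2026.

[4] L. Eilers, J.-P. Pfister. Stability analysis of nonlinear spiking control systems. arXiv:2612.27257, 2026.

[5] C. Fernandez Lorden, E. Petri, W.P.M.H. Heemels, A. Franci. Proportional neuro-impulsive control of SISO LTI systems. arXiv:2611.13043, 2026.

[6] M.A. Dahleh, J.B. Pearson. $L^1$-optimal compensators for continuous-time systems. *IEEE Trans. Automatic Control*, 32, 1987.

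[7] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[8] S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control*, 49, 2004.

[9] M.J. Khojasteh, P. Tallapragada, J. Cortés, M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

[10] D.J. Newman. Derivative bounds for Müntz polynomials. *J. Approximation Theory*, 18, 1976.

[11] T. Erdélyi. Extremal properties of the derivatives of the Newman polynomials. *Proc. Amer. Math. Soc.*, 131, 2003.

[12] V.Yu. Protasov, R.M. Jungers. Stability of linear switching systems and Markov–Bernstein inequalities for exponents. arXiv:1407.3927, 2014.
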